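# The Duality Gap Regions of Quadratic Programming Problems with Two Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a quadratic function on $\mathbb R^n$ under two quadratic equality constraints with a variable right-hand side, assuming that some Lagrangian is bounded below. We consider the right-hand sides for which every nontrivial combination of the constraints changes sign and, unless some Lagrangian is strictly convex, does not split into affine factors. Among these, standard Lagrangian strong duality fails exactly on a union of at most $n(n+1)/2$ disjoint open convex regions, each bounded by a parabola or a line. On each region we give a formula for the duality gap and prove that the gap is quasiconcave. The bound $n(n+1)/2$ is attained for every $n$, even with strictly convex constraint functions, and also when the equalities are replaced by inequalities.

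**Keywords** Strong duality · Quadratic optimization · Optimal value function · Celis–Dennis–Tapia subproblem

**Mathematics Subject Classification** 90C20 · 90C31 · 90C46

## 1 Introduction

We study quadratic problems with two quadratic equality constraints as the right-hand side varies. With one constraint, Lagrangian duality is exact under mild assumptions [15]. With two it may fail, as is well known for the Celis–Dennis–Tapia (CDT) subproblem [2, 4, 12]. Flores-Bazán and Mastroeni [8, Theorem 4.1] proved that a feasible point is optimal *and* strong duality holds if and only if there are multipliers fulfilling a first- and a second-order condition. This leaves open for which instances such multipliers exist, and what happens when they do not. The best answers known to us are the tests of Ai and Zhang [2], Cheng and Martins [6], and Ai, Liang and Yuan [1]. Under primal and dual Slater conditions, they decide whether one given instance has a gap, once its semidefinite relaxation has been solved. They describe neither the set of instances with a gap nor the size of the gap.

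Our aim is to describe both. We assume that some Lagrangian is bounded below, and we exclude only degenerate right-hand sides, at which the problem reduces to problems with one quadratic constraint. We prove that the gap is positive exactly on at most $n(n+1)/2$ disjoint convex regions, and that this number is best possible in every dimension. Outside the regions, the multiplier conditions characterize optimality with no reference to strong duality. Inside, we obtain a formula for the gap, its quasiconcavity, and a characterization of optimality.

Section 2 fixes the notation and states the known results that we use. Section 3 treats problems having a strictly convex Lagrangian. Section 4 contains the main theorem and its consequences for optimality conditions and cone constraints. In Sect. 5 we construct problems with any prescribed number of regions up to the bound.

## 2 Preliminary Results

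Let
$$f(x):=\tfrac12x^\top Ax+a^\top x,\qquad g_i(x):=\tfrac12x^\top B_ix+b_i^\top x,\quad i=1,2,$$
with $A,B_1,B_2$ real symmetric of order $n$, and let $g:=(g_1,g_2)$. For $y\in\mathbb R^2$ consider
$$\mu(y):=\inf\{f(x): g(x)=y\},\tag{1}$$
where $\inf\emptyset=+\infty$. We set
$$L(\lambda,x):=f(x)+\lambda^\top g(x)=\tfrac12x^\top H(\lambda)x+h(\lambda)^\top x,$$
$$\theta(\lambda):=\inf_xL(\lambda,x),\qquad D:=\{\lambda\in\mathbb R^2:\theta(\lambda)>-\infty\}.$$
The dual and the standard dual considered in [8] are
$$\nu(y):=\sup_{\lambda_1}\ \inf_{g_2(x)=y_2}\{f(x)+\lambda_1(g_1(x)-y_1)\},\qquad \nu_S(y):=\sup_\lambda\{\theta(\lambda)-\lambda^\top y\}.$$
*Strong duality* means that $\mu(y)=\nu(y)$ and the supremum is attained. *Standard strong duality* (SSD) is defined in the same way with $\nu_S$. A *dual solution* is a maximizer in the definition of $\nu_S(y)$, and the *gap* is $\Gamma(y):=\mu(y)-\nu_S(y)$. If $D=\emptyset$, then $\nu_S\equiv-\infty$, so we assume throughout that $D\ne\emptyset$.

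For $\lambda\in D$ and $\delta>0$, put
$$Z_\lambda:=L(\lambda,\cdot)-\theta(\lambda)\ge0,\qquad N_\lambda:=\{Z_\lambda=0\},\qquad T_\lambda(\delta):=\{Z_\lambda<\delta\}.$$
The set $N_\lambda$ is a translate of $\ker H(\lambda)$. The set $T_\lambda(\delta)$ is open, convex and invariant under translations by $\ker H(\lambda)$. We write $[u,v]:=u_1v_2-u_2v_1$ and denote by $\partial_d$ the derivative along $d\in\mathbb R^n$. The Wronskian
$$W_d(y,x):=[g(x)-y,\ \partial_dg(x)]$$
is affine in $y$ and vanishes at the feasible points of (1). A *parabolic region* is the image of $\{y:y_2>y_1^2\}$ under an affine bijection.

Let $Y:=\operatorname{int}\operatorname{co}g(\mathbb R^n)$. By separation, $y\in Y$ if and only if $\eta^\top(g-y)$ takes both signs for every $\eta\neq0$. We call the data *definite* if $H(\lambda)\succ0$ for some $\lambda$. We call $y$ *admissible* if $y\in Y$ and at least one of the following holds:

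- the data are definite;
- no function $\eta^\top(g-y)$ with $\eta\ne0$ is a product of two affine functions.

Thus all of $Y$ is admissible if the data are definite, or if every nontrivial combination of $B_1,B_2$ has rank at least three. If $y$ is not admissible, some combination of the constraints confines $x$ to at most two affine subspaces, and on each of them only one constraint is left.

**Lemma 2.1** ([5]) *If two quadratic forms on a real vector space of finite dimension at least three have no common nontrivial zero, then some linear combination of them is positive definite.*

**Lemma 2.2** ([13, 15]) *Let $q_0,q$ be quadratic functions, with $q$ taking both signs. There is $\sigma\in\mathbb R$ such that $q_0+\sigma q\ge0$ on $\mathbb R^n$ in each of the following cases:*

*(a) $q_0\ge0$ on $\{q\le0\}$;*

*(b) $q_0\ge0$ on $\{q=0\}$ and $q$ is not affine.*

**Lemma 2.3** *Let $y\in Y$. Then a dual solution $\lambda$ exists, and*
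$$\Gamma(y)=\inf\{Z_\lambda(x):g(x)=y\}.\tag{2}$$
*If $B_2\neq0$, then $\nu(y)=\nu_S(y)$ and strong duality is equivalent to SSD.*

*Proof* The point $y$ is interior to the convex hull of finitely many points $g(x^k)$. Hence
$$\theta(\lambda)-\lambda^\top y\le\min_k\{f(x^k)+\lambda^\top(g(x^k)-y)\}\to-\infty\quad\text{as }\|\lambda\|\to\infty.$$
Since $\theta$ is upper semicontinuous, a dual solution exists. On the feasible set $Z_\lambda=f-\nu_S(y)$, which gives (2). The last assertion follows from $\nu_S\le\nu$ and Lemma 2.2(b) with $q=g_2-y_2$. □

We also use the following elementary fact about symmetric matrices:
$$M_0\succeq0,\ \ M_1\succ0\text{ on }\ker M_0\ \Longrightarrow\ M_0+\varepsilon M_1+O(\varepsilon^2)\succ0\ \text{ for small }\varepsilon>0.\tag{3}$$

## 3 The Case with a Strictly Convex Lagrangian

Given $y$ and $d$, we write
$$r(x):=g(x)-y,\qquad v(x):=\partial_dg(x),\qquad w:=\tfrac12(d^\top B_1d,\ d^\top B_2d).$$
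Then
$$r(x+td)=r(x)+tv(x)+t^2w,\qquad v(x+td)=v(x)+2tw.\tag{4}$$

We call $\lambda\in D$ *exceptional* if $\ker H(\lambda)$ is a line $\mathbb Rd$ and the number $[v(x),w]$, which does not depend on $x\in N_\lambda$, is nonzero. We orient $d$ so that this number is positive. In this case $g(N_\lambda)$ is a parabola, and it bounds the parabolic region
$$\Pi_\lambda:=\{g(x)+\kappa w:\ x\in N_\lambda,\ \kappa>0\}.$$
By (3), $H(\lambda+\varepsilon w)\succ0$ for small $\varepsilon>0$. Hence exceptional multipliers occur only for definite data.

**Lemma 3.1** *Let $\lambda$ be a dual solution at $y$, for arbitrary data. Then at least one of the following holds:*

*(i) $y\in g(N_\lambda)$;*

*(ii) there is $d\in\ker H(\lambda)\setminus\{0\}$ with $d^\top B_1d=d^\top B_2d=0$;*

*(iii) $\lambda$ is exceptional and $y\in\Pi_\lambda$.*

*Proof* Let $\hat Z$ and $G=(G_1,G_2)$ be the homogenizations of $Z_\lambda$ and $g-y$. The form $\hat Z$ is positive semidefinite, and its kernel $\hat N$ is spanned by $N_\lambda\times\{1\}$.

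No form $\eta^\top G$ is positive definite on $\hat N$. Otherwise, by (3), $Z_\lambda+\varepsilon\eta^\top(g-y)$ would have a positive infimum for small $\varepsilon>0$, and $\lambda+\varepsilon\eta$ would give a larger dual value than $\lambda$.

Assume that (i) and (ii) fail, so that $G$ has no nontrivial zero in $\hat N$. Then $\dim\hat N\ne1$, and $\dim\hat N\le2$ by Lemma 2.1. Thus $N_\lambda=x^0+\mathbb Rd$, and in suitable coordinates $(s,t)$ on $\hat N$,
$$G=s^2r(x^0)+st\,v(x^0)+t^2w,\qquad w\neq0.$$
If $[v(x^0),w]=0$, then by (4) we may choose $x^0$ with $v(x^0)=0$. The segment joining $r(x^0)$ and $w$ misses the origin, and separating it from the origin gives a positive definite $\eta^\top G$. This is impossible, so $\lambda$ is exceptional.

By (4) we may now choose $x^0$ with $r(x^0)=-\kappa w$, and $\kappa\neq0$ because (i) fails. If $\eta^\top v(x^0)=0$ and $\eta^\top w=1$, then $\eta^\top G=t^2-\kappa s^2$. Therefore $\kappa>0$, that is, $y\in\Pi_\lambda$. □

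The next proof rests on the classical link between the interlacing of the roots of two polynomials and the sign of their Wronskian.

**Proposition 3.2** *Let $\lambda$ be exceptional with direction $d$, and let $y\in\Pi_\lambda$. Then $y\in Y$, $\lambda$ is a dual solution at $y$, and $\Gamma(y)>0$. Moreover, for every $\delta>0$,*
$$\Gamma(y)\ge\delta\iff W_d(y,x)>0\quad\forall x\in T_\lambda(\delta).\tag{5}$$

*Proof* Write $y=g(x^0)+\kappa w$ with $x^0\in N_\lambda$ and $\kappa>0$, and let $x^\pm:=x^0\pm\sqrt\kappa\,d$. By (4), $y$ is the midpoint of $g(x^+)$ and $g(x^-)$. Since $\Pi_\lambda$ is open, it follows that $\Pi_\lambda\subseteq Y$. Also,
$$\theta(\lambda')-\lambda'^\top y\le\tfrac12\big(f(x^+)+f(x^-)\big)\quad\forall\lambda',$$
with equality at $\lambda'=\lambda$. Hence $\lambda$ is a dual solution.

With $r=r(x)$ and $v=v(x)$, (4) gives
$$W_d(y,x+td)=[r,v]+2t[r,w]+t^2[v,w].$$
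The function $\rho(x):=[r,v][v,w]-[r,w]^2$ is a multiple of the discriminant of this polynomial, so it is constant along $d$. We have $\rho(x^0)=\kappa[v(x^0),w]^2>0$. For small $\delta$, the set $T_\lambda(\delta)$ consists of lines parallel to $d$ passing close to $x^0$. On these lines $\rho>0$, and hence $r\neq0$. By (2), $\Gamma(y)>0$.

The implication "$\Leftarrow$" in (5) follows from (2). Conversely, assume that $T:=T_\lambda(\delta)$ contains no feasible point. After a linear change of coordinates in $\mathbb R^2$ with determinant one, we have $w=(0,1)$. Then
$$r(x+td)=(r_1+tv_1,\ \pi_x(t)),\qquad \pi_x(t):=r_2+tv_2+t^2,$$
and
$$\rho(x)=-v_1^2\,\pi_x(-r_1/v_1)\ \text{ if }v_1\ne0,\qquad \rho(x)=-r_1^2\ \text{ if }v_1=0.$$
In particular, $\pi_x$ has real roots whenever $\rho(x)>0$.

Suppose that $\rho$ is not positive on all of the convex set $T$. Then some $x\in T$ with $\rho(x)=0$ is a limit of points where $\rho>0$. If $v_1\neq0$, then $x-(r_1/v_1)d$ is feasible. If $v_1=0$, then $r_1=0$, and by continuity $\pi_x$ has a real root $t$, so $x+td$ is feasible. In both cases $T$ contains a feasible point, a contradiction.

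Thus $\rho>0$ on $T$, and so $W_d(y,\cdot)=[r,v]$ has no zero in $T$. It is positive there, because its value at $x^0$ is $\kappa[v(x^0),w]>0$. □

To count the exceptional multipliers, consider the system
$$H(\lambda)d=0,\qquad h(\lambda)^\top d=0,\qquad d\ne0.\tag{6}$$
For an affine map $F$ of $\lambda$, let $F_\eta:=F(\eta)-F(0)$. The linearization of (6), in the unknowns $(\eta,e)$, is
$$H(\lambda)e+H_\eta d=0,\qquad h(\lambda)^\top e+h_\eta^\top d=0.\tag{7}$$
A solution of (6) is *simple* if (7) forces $\eta=0$ and $e\in\mathbb Rd$. This means that it is a nonsingular solution of the homogenized system in $\mathbb P^2\times\mathbb P^{n-1}$.

**Lemma 3.3** *A multiplier $\lambda$ is exceptional if and only if $H(\lambda)\succeq0$, $\ker H(\lambda)$ is a line $\mathbb Rd$, and $(\lambda,d)$ is a simple solution of (6).*

*Proof* Let $H(\lambda)\succeq0$ have kernel $\mathbb Rd$. Then $\lambda\in D$ if and only if (6) holds, and in this case $h(\lambda)=-H(\lambda)x$ for $x\in N_\lambda$. The first equation in (7) is solvable if and only if $\eta^\top w=0$, and it then determines $e$ modulo $d$. It also gives $h(\lambda)^\top e=x^\top H_\eta d$, so the second equation becomes $\eta^\top v(x)=0$. These two conditions force $\eta=0$ exactly when $[v(x),w]\ne0$. □

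**Proposition 3.4** *Let the data be definite. There are at most $n(n+1)/2$ exceptional multipliers, and their regions $\Pi_\lambda$ are pairwise disjoint. If $y\in Y$ lies in none of these regions, then $\Gamma(y)=0$ and (1) has an optimal solution.*

*Proof* By the multihomogeneous Bézout theorem [11], $n+1$ bilinear equations have at most $\binom{n+1}2$ isolated complex solutions in $\mathbb P^2\times\mathbb P^{n-1}$. The bound now follows from Lemma 3.3. By Proposition 3.2, $\nu_S$ has gradient $-\lambda$ on the open set $\Pi_\lambda$, so the regions are disjoint.

In Lemma 3.1, alternative (ii) gives $d^\top H(\lambda')d=0$ for all $\lambda'$, which contradicts definiteness. Hence (i) holds outside the regions, and (2) completes the proof. □

**Remark 3.5** For one fixed $y$ and definite data, the alternative between (i) and (iii) restates the tests in [1, 2, 6], and we do not claim it as new. The parabolas $g(N_\lambda)$ appear in [7, Proposition 5.1] as boundary nonconvexities of a quadratic image; see also [9] for two functions. System (6) is a rectangular eigenvalue problem, whose complex solutions are counted in [14]. What is specific here is that the relevant solutions must be real and have a positive semidefinite Hessian. Section 5 shows that all solutions can be of this kind.

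## 4 The General Case with Two Quadratic Equality Constraints

Without definiteness there are at most two regions, and half-planes may occur.

**Proposition 4.1** *Assume that the data are not definite, and that there is no $d\ne0$ with $\partial_df\equiv0$ and $\partial_dg\equiv0$. Let $\Gamma(y^0)>0$ for some admissible $y^0$. Then $D$ is a singleton $\{\lambda\}$, and there is $d\in\ker H(\lambda)$ such that the sets*
$$\Pi_\pm:=\{y:\ W_{\pm d}(y,x)>0\ \ \forall x\in N_\lambda\}$$
*have the following properties:*

*(a) $\Gamma(y)>0$ if and only if $y\in\Pi_+\cup\Pi_-$;*

*(b) for $y\in\Pi_\pm$, (5) holds with the direction $\pm d$;*

*(c) each of $\Pi_+,\Pi_-$ is empty, an open half-plane or a parabolic region.*

*Proof* Let $\lambda$ be a dual solution at $y^0$, and let $T:=T_\lambda(\delta_0)$ with $0<\delta_0<\Gamma(y^0)$. Only alternative (ii) of Lemma 3.1 is possible. It provides $d\in\ker H(\lambda)\setminus\{0\}$ with
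$$g(x+td)=g(x)+tv(x).\tag{8}$$
Here $v\not\equiv0$, since otherwise both $g$ and $f=L(\lambda,\cdot)-\lambda^\top g$ would be constant along $d$.

*Step 1: the affine functions $v_1,v_2$ are linearly independent.* If not, a linear change of coordinates in $\mathbb R^2$ gives $v_1\equiv0$ and $v_2\not\equiv0$. Let $q:=g_1-y_1^0$. Since $T$ contains no feasible point, (8) shows that every zero of $q$ in $T$ belongs to $M:=\{v_2=0\}$.

Such a zero exists. Otherwise $q$ has constant sign on $T$, and Lemma 2.2(a), applied to $q$ or $-q$, gives $Z_\lambda+\sigma q\ge\delta_0$ for some $\sigma$. This contradicts the optimality of $\lambda$. In particular, $M$ is a hyperplane.

As $q$ is quadratic and takes both signs, none of its zeros is a local extremum. So there are $x^\pm\in T$ with $q(x^-)<0<q(x^+)$ and $x^+\notin M$. The segment joining them meets $M$ in exactly one point $x^*$, and $q(x^*)=0$. Translating the segment slightly, parallel to $M$, we see that $q$ vanishes on a neighbourhood of $x^*$ in $M$. Hence $v_2$ divides $q$, contrary to admissibility.

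For any $\lambda'$, the function $t\mapsto L(\lambda',x+td)$ is affine with slope $(\lambda'-\lambda)^\top v(x)$. Step 1 therefore gives $D=\{\lambda\}$, and (2) holds for every $y\in\mathbb R^2$.

*Step 2: if $\Gamma(y)\ge\delta$, then $W:=W_d(y,\cdot)$ has no zero in $T_\lambda(\delta)$.* By (8), a zero with $v\neq0$ would yield a feasible point in $T_\lambda(\delta)$. By Step 1, the set $\{v=0\}$ is either empty or an affine subspace of codimension two, so its complement in $T_\lambda(\delta)$ is connected and dense. Thus $W$ does not change sign in $T_\lambda(\delta)$. At a zero we would have $v=0$ and
$$0=\nabla W=r_1\nabla v_2-r_2\nabla v_1.$$
The gradients are independent in this case, so $r=0$, a contradiction.

Replacing $d$ by $-d$ if necessary, we may assume that $W_0:=W_d(y^0,\cdot)>0$ on $T$.

*Step 3: proof of (a) and (b).* Choose affine coordinates $x=(z,u)$ with $Z_\lambda=\|z\|^2$. The polynomial $W_0$ has degree at most three, and it is positive for small $z$ and all $u$. Hence
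$$W_0=u^\top S(z)u+s(z)^\top u+s_0(z),$$
where $S$ is affine and $S(z)\succeq0$ for small $z$. Let $e\in E:=\ker S(0)$. The linear function $e^\top S(z)e$ is nonnegative near $0$, so it vanishes. Thus $W_0$ is affine along $e$, and its positivity on $T$ gives $\partial_eW_0\equiv0$.

We claim that the constant vector $\partial_ev$ is zero. If not, we may assume that it equals $(1,0)$. Put $r=g-y^0$ and denote $\partial_e$ by a prime. Differentiating $W_0=r_1v_2-r_2v_1$ three times, we obtain
$$r_2=r_1'v_2-r_2'v_1,\qquad 2r_2'=r_1''v_2-r_2''v_1,\qquad r_2''=0.$$
Therefore $r_2=v_2\,(r_1'-\tfrac12r_1''v_1)$, contrary to admissibility. This proves the claim.

It follows that, for every $y$, the function
$$W_d(y,\cdot)=W_0-[y-y^0,v]\tag{9}$$
is constant along $E$. Its Hessian in $u$ is $2S(z)$, which is positive definite on $E^\perp$ for small $z$. So its minimum over $u$ is attained and is continuous near $z=0$.

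Consequently, if $y\in\Pi_+$, then $W_d(y,\cdot)>0$ on some $T_\lambda(\delta)$. If $y\in\Pi_-$, then necessarily $E^\perp=\{0\}$, so $W_d(y,\cdot)$ depends on $z$ only and is negative on some $T_\lambda(\delta)$. In both cases $\Gamma(y)>0$ by (2). The remaining assertions in (a) and (b) follow from Step 2 and (2).

*Step 4: proof of (c).* Since $W_0>0$ on $N_\lambda$, the affine set $v(N_\lambda)$ misses the origin. It is therefore a point or a line.

If it is a point, then (9) shows that $\Pi_+$ is an open half-plane, and that $\Pi_-$ is empty or the opposite half-plane.

If it is a line $v^0+\mathbb Rv^1$, then $E^\perp\ne\{0\}$, so $\Pi_-=\emptyset$. The function
$$\psi(t):=\min\{W_0(x):x\in N_\lambda,\ v(x)=v^0+tv^1\}$$
is a strictly convex quadratic, and
$$\Pi_+=\{y:\ \psi(t)>[y-y^0,v^0]+t[y-y^0,v^1]\ \ \forall t\in\mathbb R\}.$$
As $v^0,v^1$ are independent, the discriminant condition shows that this is a parabolic region. □

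We can now state the main result.

**Theorem 4.2** *Let $D\ne\emptyset$. There exist $p\le n(n+1)/2$ pairwise disjoint sets $\Pi_1,\dots,\Pi_p\subseteq\mathbb R^2$, each a parabolic region or an open half-plane, together with multipliers $\lambda^j\in D$ and directions $d^j\in\ker H(\lambda^j)$, such that the following hold for every admissible $y$.*

*(a) SSD holds for (1) if and only if $y\notin\Pi_1\cup\dots\cup\Pi_p$. If $B_2\ne0$, the same is true of strong duality.*

*(b) If $y\in\Pi_j$, then $\nu_S(y)=\theta(\lambda^j)-(\lambda^j)^\top y$ and*
$$\mu(y)-\nu_S(y)=\inf\{Z_{\lambda^j}(x):\ W_{d^j}(y,x)\le0\}.\tag{10}$$
*The right-hand side of (10) is a quasiconcave function of $y\in\mathbb R^2$, with values in $[0,+\infty]$.*

*If the data are definite, the $\lambda^j$ are the exceptional multipliers and $\Pi_j=\Pi_{\lambda^j}\subseteq Y$.*

*Proof* The directions along which both $f$ and $g$ are constant form a subspace, which is trivial for definite data. Restricting the data to its orthogonal complement preserves $\mu$, $\theta$ and $Y$, and admissible points remain admissible. So we may assume that this subspace is trivial. If no admissible point has a gap, take $p=0$.

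Otherwise, use Propositions 3.2 and 3.4 for definite data, and Proposition 4.1 for the remaining data. In the latter case $p\le2$. Moreover $n\ge2$, because $v_1,v_2$ are independent and constant along $d$, so the bound on $p$ holds.

Assertion (a) now follows from Lemma 2.3, and (10) follows from (5). For $\delta>0$, the right-hand side of (10) is at least $\delta$ exactly on
$$\bigcap_{x\in T_{\lambda^j}(\delta)}\{y:\ W_{d^j}(y,x)>0\}.$$
This set is convex, since $W_{d^j}$ is affine in $y$. □

**Corollary 4.3** *Let $D\ne\emptyset$, and let $\bar x\in\mathbb R^n$ be such that $y:=g(\bar x)$ is admissible.*

*(a) If $y\notin\Pi_1\cup\dots\cup\Pi_p$, then $\bar x$ solves (1) if and only if there is $\lambda$ with $\nabla_xL(\lambda,\bar x)=0$ and $H(\lambda)\succeq0$.*

*(b) If $y\in\Pi_j$, then no such $\lambda$ exists. In this case $\bar x$ solves (1) if and only if $W_{d^j}(y,x)>0$ whenever $L(\lambda^j,x)<L(\lambda^j,\bar x)$.*

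*Proof* The conditions on $\lambda$ in (a) say that $\lambda\in D$ and $\bar x\in N_\lambda$. Such a $\lambda$ exists if and only if $\bar x$ is optimal and SSD holds. This gives (a) and the first part of (b). If $y\in\Pi_j$, then by (2) the point $\bar x$ is optimal if and only if $\Gamma(y)\ge Z_{\lambda^j}(\bar x)$, and (10) applies. □

**Remark 4.4** Theorem 4.1 of [8] characterizes optimality and strong duality jointly. At admissible points, the results above characterize each of them separately. Strong duality is decided by at most $n(n+1)/2$ inequalities of degree at most two in $y$, with no primal or dual solution of the instance required. Non-admissible points are not covered. They include case (b) of [8, Theorem 4.1], where the second constraint defines an affine subspace. A convexity property of a different kind, concerning the multipliers of three quadrics without common zeros, is studied in [3].

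**Example 4.5** (i) Let $f=x_1^2$ and $g=(x_2,\ x_1+x_2^2)$. The only exceptional multiplier is $0$, and its region is $\{y_2>y_1^2\}$. There $\Gamma(y)=(y_2-y_1^2)^2$, so quasiconcavity cannot be improved to concavity.

(ii) Let $f=x_1^2+x_2^2$ and $g=(x_1x_3+x_2^2,\ x_3+x_1^2)$. Every $y$ is admissible, $D=\{0\}$, and $N_0$ is the $x_3$-axis. For $d=(0,0,1)$ we have $W_d(y,\cdot)=-y_1$ on $N_0$. The regions are the half-planes $\{y_1<0\}$ and $\{y_1>0\}$.

The theorem extends to cone constraints. We denote by $P^*$ the positive polar of a cone $P$.

**Corollary 4.6** *Let $P\subseteq\mathbb R^2$ be a pointed closed convex cone, let $H(\lambda)\succ0$ for some $\lambda\in P^*$, and let $y\in\operatorname{int}(\operatorname{co}g(\mathbb R^n)+P)$. Then*
$$\inf\{f(x):g(x)-y\in-P\}>\sup_{\lambda\in P^*}\{\theta(\lambda)-\lambda^\top y\}$$
*if and only if $y\in\Pi_\lambda$ for an exceptional $\lambda\in\operatorname{int}P^*$. On each such region the difference of the two sides is quasiconcave.*

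*Proof* Let $P$ be generated by finitely many nonzero vectors $c^i$. Apply Theorem 4.2 to $f$ and $\tilde g(x,\sigma):=g(x)+\sum_i\sigma_i^2c^i$. The Hessian of the Lagrangian is $H(\lambda)\oplus\operatorname{diag}(2\lambda^\top c^i)$. Hence the new data are definite, and their primal and dual values are the two sides above. Along a direction $\sigma_i$, both $v$ and $w$ are parallel to $c^i$. So the new exceptional multipliers are the old ones lying in $\operatorname{int}P^*$, with the same regions. □

## 5 Problems with a Prescribed Number of Regions

Any pair $(H,h)$ of affine maps from $\mathbb R^2$ to the symmetric matrices of order $k$ and to $\mathbb R^k$ comes from a problem (1) with $n=k$. We construct such pairs by induction. The idea of repeatedly adjoining a fixed conic and perturbing is Hilbert's method for real plane curves [10], which we carry out at the level of matrices. Set
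$$\omega(t):=(t,t^2),\qquad c(t):=\begin{pmatrix}1\\t\end{pmatrix},\qquad Q(\lambda):=\begin{pmatrix}\lambda_2&-\lambda_1\\-\lambda_1&1\end{pmatrix}.$$
Then $Q(\omega(t))\succeq0$ has kernel $\mathbb Rc(t)$ and adjugate $c(t)c(t)^\top$. Also, $Q(\lambda)\succ0$ whenever $\det Q(\lambda)>0$. Note that every polynomial in $t$ of degree at most two is an affine function of $\omega(t)$.

**Proposition 5.1** *For every $k\ge0$ there is a pair $(H,h)$ of order $k$ such that:*

*(i) there are $k(k+1)/2$ exceptional multipliers, and all of them satisfy $\det Q(\lambda)>0$;*

*(ii) $\Delta(t):=\det H(\omega(t))$ has $2k$ simple real roots $t_j$. For each $j$, the matrix $H(\omega(t_j))$ is positive semidefinite and $h(\omega(t_j))$ is not orthogonal to its kernel.*

*Proof* For $k=0$ take the empty pair, with $\Delta=1$. For $k=1$ take $H=1-\lambda_2$ and $h=\lambda_1$. We now pass from $k$ to $k+2$.

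*Step 1: the construction.* As $t_j$ is a simple root, $\operatorname{adj}H(\omega(t_j))=e_je_j^\top$, where $e_j$ spans the kernel. By Jacobi's formula,
$$e_j^\top H_{\omega'(t_j)}e_j=\Delta'(t_j)\ne0.\tag{11}$$
There is an open interval $I$ on which $H(\omega(t))\succ0$: take a small one adjacent to $t_1$ on which $\Delta>0$, or any interval if $k=0$. Let
$$q(t):=-\prod_{l=1}^{2k+4}(t-\sigma_l),\qquad\chi(t):=\prod_{i=1}^3(t-s_i),$$
where the $\sigma_l$ and $s_i$ are distinct points of $I$, chosen so that $q(s_i)<0$. Since $t_j\notin I$, we have $q(t_j)<0$. The numbers
$$\alpha_j:=\chi(t_j),\qquad\beta_j:=-e_j^\top h(\omega(t_j))$$
are nonzero. Define $\gamma_j$ by the conditions $\gamma_j^2=-q(t_j)$ and $\alpha_j\beta_j\gamma_j<0$, and put
$$u(t):=\sum_{j=1}^{2k}\frac{\gamma_j}{\Delta'(t_j)}\,\frac{H(\omega(t))e_j}{t-t_j}.$$
This is a vector polynomial of degree at most one, and $e_j^\top u(t_j)=\gamma_j$ by (11). Hence $q+u^\top\operatorname{adj}H(\omega)\,u$ vanishes at every $t_j$. It therefore equals $\varphi\Delta$ for a polynomial $\varphi$ of degree at most four.

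Let $U(\lambda)$ be the $k\times2$ matrix with columns $u(\lambda_1)$ and $0$. Choose an affine symmetric $2\times2$ matrix $R(\lambda)$ and an affine vector $\tilde h(\lambda)\in\mathbb R^2$ with
$$c^\top R(\omega)c=\varphi,\qquad c^\top\tilde h(\omega)=\chi.$$
We show that, for small $\varepsilon>0$, the required pair is
$$H^\varepsilon:=\begin{pmatrix}H&\varepsilon U\\ \varepsilon U^\top&Q+\varepsilon^2R\end{pmatrix},\qquad h^*:=\begin{pmatrix}h\\ \tilde h\end{pmatrix}.$$
Where $H\succ0$, the Schur complement of $H$ is $Q+\varepsilon^2S$, with $S:=R-U^\top H^{-1}U$. We have
$$\det(Q+\varepsilon^2S)=\det Q+\varepsilon^2\operatorname{tr}(S\operatorname{adj}Q)+\varepsilon^4\det S,\tag{12}$$
and, by construction,
$$\operatorname{tr}(S\operatorname{adj}Q)=c^\top Sc=q/\Delta\quad\text{at }\lambda=\omega(t),\ t\in I.\tag{13}$$

*Step 2: property (ii).* By (12) and (13),
$$\varepsilon^{-2}\det H^\varepsilon(\omega(t))=q(t)+O(\varepsilon^2)$$
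locally uniformly on $I$. This polynomial has degree at most $2k+4$ and a root near each $\sigma_l$, so these roots are simple. At each of them $H\succ0$, and the Schur complement is singular with positive trace. Hence $H^\varepsilon\succeq0$ there. As $\varepsilon\to0$, the kernel tends to the line spanned by $(0,c(\sigma_l))$. The scalar product of this vector with $h^*(\omega(\sigma_l))$ is $\chi(\sigma_l)\ne0$.

*Step 3: the solutions at $\varepsilon=0$.* For the pair $(H^0,h^*)$, system (6) has the following solutions:

1. $(\lambda,(d,0))$, where $\lambda$ is exceptional for $(H,h)$ with direction $d$;
2. $(\omega(s_i),(0,c(s_i)))$, for $i=1,2,3$;
3. $(\omega(t_j),(\alpha_je_j,\beta_jc(t_j)))$, for $j=1,\dots,2k$.

Their multipliers are distinct, and their number is
$$k(k+1)/2+3+2k=(k+2)(k+3)/2.$$

We check that they are simple. Split the unknown $e$ in (7) into blocks $(e^1,e^2)$. For type 1, the second block of the vector equation gives $e^2=0$, and what remains is (7) for $(H,h)$.

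For types 2 and 3, multiply the second block by $c(t)^\top$. This gives $\eta_2-2t\eta_1=0$, so $\eta=\kappa\,\omega'(t)$ for some $\kappa$.

For type 2, we then get $e^1=0$ and $e^2\in\kappa c'(s_i)+\mathbb Rc(s_i)$. The scalar equation becomes $\kappa\chi'(s_i)=0$, so $\kappa=0$.

For type 3, multiplying the first block by $e_j^\top$ and using (11) gives $\kappa=0$. Then $e$ lies in the two-dimensional kernel of $H^0(\omega(t_j))$, and the scalar equation restricts it to a line.

*Step 4: property (i).* By the implicit function theorem, each of these solutions extends to a smooth curve $(\lambda^\varepsilon,d^\varepsilon)$ of simple solutions for $(H^\varepsilon,h^*)$. In view of Lemma 3.3 and Proposition 3.4, it remains to show that $H^\varepsilon(\lambda^\varepsilon)$ has $k+1$ positive eigenvalues and that $\det Q(\lambda^\varepsilon)>0$.

For type 1, both facts follow by continuity. For type 2, the first follows by continuity, while (12) and (13) give
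$$\det Q(\lambda^\varepsilon)=-\varepsilon^2\big(q(s_i)/\Delta(s_i)+o(1)\big)>0.$$

For type 3, write
$$\lambda^\varepsilon=\omega(t_j)+\varepsilon\eta+O(\varepsilon^2),\qquad H^\varepsilon(\lambda^\varepsilon)=M_0+\varepsilon M_1+O(\varepsilon^2).$$
Here $M_0\succeq0$. In the basis $(e_j,0)$, $(0,c(t_j))$ of $\ker M_0$, the form $M_1$ has matrix
$$\begin{pmatrix}\tau_1&\gamma_j\\ \gamma_j&\tau_2\end{pmatrix},\qquad\text{where }\tau_2=\eta_2-2t_j\eta_1.$$
Differentiating $H^\varepsilon(\lambda^\varepsilon)d^\varepsilon=0$ at $\varepsilon=0$ shows that this matrix annihilates $(\alpha_j,\beta_j)^\top$. By the choice of the sign of $\gamma_j$,
$$\tau_1=-\gamma_j\beta_j/\alpha_j>0,\qquad\tau_2=-\gamma_j\alpha_j/\beta_j>0.$$
So $M_1$ is positive semidefinite on $\ker M_0$ and vanishes there only on $\mathbb Rd^0$. By (3), $H^\varepsilon(\lambda^\varepsilon)$ is positive definite on the hyperplane $(d^0)^\perp$, which has dimension $k+1$. Finally, $\det Q(\lambda^\varepsilon)=\varepsilon\tau_2+O(\varepsilon^2)>0$. □

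**Theorem 5.2** *Let $n\ge1$ and $1\le p\le n(n+1)/2$. There are data with $B_1\succ0$ and $B_2\succ0$ having exactly $p$ exceptional multipliers, all with positive components. For these data, the set of $y\in Y$ at which strong duality fails for (1) consists of exactly $p$ disjoint parabolic regions. The same regions form the set of strictly feasible right-hand sides at which the CDT problem $\inf\{f(x):g(x)\le y\}$ has a duality gap.*

*Proof* Take the pair of order $n$ given by Proposition 5.1, with exceptional multipliers $\lambda^j$. Extend it linearly to $\mathbb R^3$, identifying $\lambda$ with $(1,\lambda)$, and put $\xi^j:=(1,\lambda^j)$.

By property (ii), $H(\omega(s))\succ0$ for all $s$ in some interval. Choose such an $s$ with $\omega(s)$ on no line through two of the $\lambda^j$. By property (i), all the $\lambda^j$ lie strictly on one side of the tangent to the parabola $\omega$ at $\omega(s)$. When this line is rotated through a half-turn about $\omega(s)$, they change sides one at a time. Hence there is a linear function $\psi$ on $\mathbb R^3$ that vanishes at $(1,\omega(s))$, is positive at exactly $p$ of the $\xi^j$, and is negative at the others.

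Choose a basis $\zeta^1,\zeta^2$ of $\ker\psi$ consisting of vectors close to $(1,\omega(s))$, and choose $\zeta^0$ with $\psi(\zeta^0)=1$. Define new data by
$$(A,a):=(H,h)(\zeta^0),\qquad(B_i,b_i):=(H,h)(\zeta^i),\quad i=1,2.$$
Then $B_1,B_2\succ0$.

The homogenized system (6) has only undergone a linear change of coordinates. The $\xi^j$ still give simple solutions, and by the Bézout bound there are no others. If $\psi(\xi^j)>0$, the Hessian at $\xi^j/\psi(\xi^j)$ is positive semidefinite of corank one. If $\psi(\xi^j)<0$, which occurs only for $n\ge2$, it has a negative eigenvalue. By Lemma 3.3, there are exactly $p$ exceptional multipliers.

Replacing $\zeta^0$ by $\zeta^0-\kappa(\zeta^1+\zeta^2)$ adds $(\kappa,\kappa)$ to each of them, so they are positive for large $\kappa$. Theorem 4.2 and Corollary 4.6, with $P=\mathbb R^2_+$, complete the proof. □

## 6 Conclusions

For quadratic problems with two quadratic equality constraints and a Lagrangian bounded below, we have determined all admissible right-hand sides at which standard strong duality fails. They are the admissible points of at most $n(n+1)/2$ disjoint parabolic regions or half-planes, and this bound is attained in every dimension. On each region the dual value is affine and the gap is given by the quasiconcave function (10). As a consequence, global optimality is characterized at every admissible right-hand side, whether or not strong duality holds.
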